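# Nonsmooth Stochastic Greedy Optimization at the Gaussian Width Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study greedy algorithms that minimize a nonsmooth convex function over the convex hull of a set of atoms, using approximate linear optimization and stochastic subgradients at feasible points only. The best known dimension-free error after $t$ calls to each oracle is $O(t^{-1/4})$. We give a randomized algorithm with error $\omega\,t^{-1/2+o(1)}$, where $\omega$ is the Gaussian width of the atoms. For a finite set $S$ of atoms, this is $\sqrt{\ln|S|}\,t^{-1/2+o(1)}$ in every dimension. We also prove that the smaller of the old and new rates is optimal among greedy algorithms, up to a factor $t^{o(1)}$.

## 1 Introduction

Let $S\subset\mathbb R^d$ be a compact set of atoms with convex hull $W$ and diameter at most $D$. We are interested in the problem

$$f^*=\min_{x\in W}f(x),$$

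where $f$ is convex, possibly nonsmooth, and accessed through stochastic subgradients of norm at most $L$. The atoms are accessed by linear optimization, as in the Frank-Wolfe (FW) algorithm. We call an algorithm *greedy* if its output and its subgradient queries are convex combinations of the atoms found so far. Such an algorithm does not need $f$ to be defined outside $W$.

Ye and Bartlett [2017, Theorem 6], building on Hazan and Kale [2012], gave a greedy algorithm with expected error $O(LD\,t^{-1/4})$ after $t$ stochastic subgradients and $t$ approximate linear optimizations. They asked about lower bounds for this problem. To our knowledge, theirs remains the best dimension-free rate with feasible queries, even when there are only polynomially many atoms.

In this paper, we first improve the exponent from $1/4$ to $1/2$. Let $\omega$ bound the Gaussian width $\mathbb E\max_{a\in S}\langle\xi,a\rangle$, where $\xi\sim N(0,I_d)$. With the same numbers of oracle calls, our greedy algorithm has expected error

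$$\frac{L\omega}{\sqrt t}\,\exp\!\big(O(\sqrt{\ln t\,\ln\ln t})\big).$$

For finite $S$ we can take $\omega=D\sqrt{2\ln|S|}$. With $L=D=1$, the cost of reaching error $\epsilon$ then changes from $\epsilon^{-4}$ to $(\epsilon^{-2}\ln|S|)^{1+o(1)}$. No curvature or conditioning of $W$ or $f$ is assumed.

We then prove a lower bound for randomized greedy algorithms. Together with the two upper bounds, it shows that the optimal dimension-free error is

$$L\min\{\omega\,t^{-1/2},\ D\,t^{-1/4}\}\tag{1}$$

up to a factor $t^{o(1)}$.

When subgradients are available outside $W$, the rate $O(LD/\sqrt t)$ is known [Thekumparampil et al., 2020; Asgari and Neely, 2023]. Our lower bound shows that greedy algorithms cannot match it in general. Randomized smoothing of $f$ [Lan, 2013] also leaves $W$, and its rate depends on $d$. With exact subgradients at feasible points, Halbey et al. [2027] need $\tilde O(d^2)$ linear optimizations, which is preferable in low dimension. For online learning on general sets, the $T^{3/4}$ regret behind the $t^{-1/4}$ rate is optimal [Aggarwal, 2026; Weibel et al., 2026].

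Several of our ingredients are borrowed. Perturbing the linear oracle comes from follow-the-perturbed-leader [Kalai and Vempala, 2005; Abernethy et al., 2014], which Hazan and Minasyan [2020] used to speed up projection-free learning with smooth losses. We update random blocks as in Lacoste-Julien et al. [2013], use target levels as in Lemaréchal et al. [1995], and use certificates as in Nemirovski et al. [2010]. Our sampling lemma follows the entropy method for sparsifying sums of norms [Bourgain et al., 1989; Jambulapati et al., 2023]. The new part is a recursion which reduces the problem to about $K$ problems of the same form, each about $K$ times smaller, without leaving $W$.

## 2 Approximate Greedy Optimization over Pieces

### 2.1 Assumptions

At $x\in W$, the subgradient oracle returns a fresh random vector of norm at most $L$. Its mean $g(x)$ depends only on $x$ and satisfies

$$f(x')\ge f(x)+\langle g(x),x'-x\rangle\quad\text{for all }x'\in W.$$

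This covers sampling one term of a finite sum. Let $h(y)=\max_{x\in W}\langle y,x\rangle$. Given $y$, the linear oracle returns $a\in S$ with relative error at most $t^{-3}$, that is,

$$\langle y,a\rangle\ge h(y)-t^{-3}\big(h(y)+h(-y)\big).\tag{2}$$

The numbers $t$, $L$ and $\omega\ge\mathbb Eh(\xi)$ are known, and we scale $f$ so that $L=1$. Throughout, $\xi$ is a standard Gaussian vector and $C,c$ are positive absolute constants. Comparing $W$ with a segment inside it gives $\operatorname{diam}W\le\sqrt{2\pi}\,\omega\le3\omega$.

We use Gaussian concentration, the usual scalar tail bounds, and the following standard facts [Ledoux and Talagrand, 1991].

**(F1)** Independent centered vectors with $\|X_i\|\le b_i$ satisfy $\|\sum X_i\|\le r(\sum b_i^2)^{1/2}$ with probability at least $1-Ce^{-cr^2}$.

**(F2)** If a seminorm satisfies $\Pr(|\xi|\le1)\ge1/2$, then $\mathbb E|\xi|^4\le C$.

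**(F3)** Let $\mathcal U$ lie in a Euclidean ball of radius $R$. Let $Y:\mathcal U\to\mathbb R^m$ satisfy $\|Y(u)-Y(u')\|\le|u-u'|$ for a seminorm with $\mathbb E|\xi|\le\mu$. For uniform random signs $\sigma$, with probability at least $1-2e^{-r^2}$,

$$\sup_{u,u'\in\mathcal U}\langle\sigma,Y(u)-Y(u')\rangle\le CR\mu(\ln(2m)+r).$$

To obtain (F3), note that $Y(\mathcal U)$ has diameter at most $CR\mu$. By the dual Sudakov inequality, its log covering number at radius $s$ is at most $C(R\mu/s)^2$. Apply Dudley's bound truncated at $R\mu/\sqrt m$, followed by concentration for convex Lipschitz functions of random signs.

### 2.2 Regular Pieces

By convexity, $W$ is the Minkowski sum of $m$ copies of $W/m$. We optimize over such small copies.

A *piece* is a triple $(\pi,y,a)$ with $\pi>0$, $y\in\mathbb R^d$ and $a\in S$. Its moves, penalty and value function are

$$Z=\pi(W-a),\qquad\phi(z)=-\langle y,z\rangle,\qquad V(u)=\max_{z\in Z}\,[\langle u,z\rangle-\phi(z)].$$

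The function $V$ is convex and nonnegative, and a linear oracle call at $y+u$ evaluates it approximately. The piece is *$\tau$-regular* if

$$\mathbb EV(s\xi)\le s^2\quad\text{for all }s\ge\tau.$$

For such a piece, put $\psi=\phi+2\tau^2$ and $Z(\gamma)=\{z\in Z:\psi(z)\le\gamma\}$.

**Lemma 1.** *A $\tau$-regular piece has the following properties.*

*(a) $\psi(z)\ge\tau^2$, $\|z\|\le4\sqrt{\psi(z)}$, and $V(u)\le4\|u\|^2+2\tau^2$.*

*(b) For $\gamma\ge2\tau^2$, $\mathbb E\max_{z\in Z(\gamma)}\langle\xi,z\rangle\le2\sqrt\gamma$.*

*(c) For $s\ge\tau$ and $r\ge2$, $\Pr(V(s\xi)>rs^2)\le Ce^{-cr}$.*

*(d) If $b$ attains $V(u+\zeta)$, then $\psi(b)\le32\|u\|^2+3\tau^2+V(4\zeta)/2$.*

*Proof.* (a) Jensen's inequality gives $V(0)\le\tau^2$, so $\phi\ge-\tau^2$. For $z\ne0$, integrating over the event $\langle\xi,z\rangle>0$ gives

$$s^2\ge\mathbb EV(s\xi)\ge s\|z\|/\sqrt{2\pi}-\phi(z)/2.$$

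Taking $s^2=\psi(z)$ bounds $\|z\|$. Maximizing $4\|u\|\sqrt\psi-\psi+2\tau^2$ over $\psi$ bounds $V(u)$.

(b) Use $V(s\xi)\ge s\max_{Z(\gamma)}\langle\xi,z\rangle-\gamma$ with $s=\sqrt\gamma$.

(c) Let $\gamma=rs^2$ and suppose $V(s\xi)>\gamma$. Take a maximizer, and if its penalty exceeds $\gamma$, scale it toward zero until the penalty equals $\gamma$. This gives $z\in Z(2\gamma)$ with $\langle\xi,z\rangle>\sqrt{r\gamma}/2$. Now use (a), (b) and Gaussian concentration.

(d) We have $V(2u+2\zeta)\ge2V(u+\zeta)+\phi(b)\ge\phi(b)$. The left side is at most $V(4u)/2+V(4\zeta)/2$, and (a) bounds the first term. ∎

### 2.3 A Hierarchy of Subproblems

Fix a large integer $J$, and set

$$\Lambda=J^3,\quad K=\Lambda^J,\quad N=K\Lambda^2,\quad\delta=\frac1{5N},\quad\lambda_i=(1+\delta)^i.$$

Note that $1\le\lambda_i<2$ for $0\le i\le3N$. For each height $k=0,\dots,J$, set

$$m_k=K^{12}\Big(\frac K{\Lambda^4}\Big)^k,\quad\Gamma_k=\frac{K^{2(k-J)}\omega^2}{m_J},\quad\tau_k=\sqrt{\frac{\Gamma_k}{m_k}},\quad R_k=N^k\tau_0,\quad\epsilon_k=7\cdot8^kK^6\sqrt{\Gamma_k}.$$

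Let $\iota=\tau_0^2$. We have $m_J=K^{J+8}$, $\tau_J=\omega/m_J$ and $\epsilon_0=7m_0\tau_0$.

At a fixed height $k$ we drop the subscript, and a prime refers to height $k-1$. Direct substitution gives

$$m'=\frac{\Lambda^4m}K,\quad\Gamma'=\frac\Gamma{K^2},\quad\epsilon'=\frac\epsilon{8K}\ge7K^5\sqrt\Gamma,\quad\tau\le R\le K^{-4}\sqrt\Gamma,\quad\iota\le K^{-12}\Gamma'.\tag{3}$$

Asymptotic notation in the analysis refers to $J\to\infty$ and is uniform over all problems. When $\omega$ is scaled to one, the logarithm of every parameter is $O(J^2\ln J)=o(\Lambda)$. We write *whp* for a failure probability of at most $e^{-c\Lambda}$. Any $e^{o(\Lambda)}$ events that each hold whp therefore hold together whp.

An *instance* of height $k$ consists of a point $p$, pieces $(\pi_j,y_j,a_j)_{j\in I}$ and a number $\Delta$. Its *level* is $\beta=f(p)-\Delta$, which the algorithm need not know. The instance is *valid* if:

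- $|I|\le m$, every piece is $\tau$-regular, and $\langle y_j,a_j\rangle\ge h(y_j)-\iota$;
- $\pi_j\le1/m_J$ and $\sum\pi_j\le1$;
- $p-\sum\pi_ja_j$ is a nonnegative combination of known atoms with total weight $1-\sum\pi_j$;
- $\beta\ge f^*-3\omega$.

For $B\subseteq I$ and $z\in Z_B=\prod_{j\in B}Z_j$, write $\bar z=\sum z_j$, $\phi(z)=\sum\phi_j(z_j)$ and $\psi(z)=\sum\psi_j(z_j)$. In a valid instance,

$$p+\bar z\in W,\qquad\phi(z)\ge-\iota,\qquad\psi(z)\le\phi(z)+2\Gamma,\qquad\|\bar z\|\le4\sqrt{m\psi(z)}.\tag{4}$$

For a finitely supported nonnegative measure $\nu$ on $W$ with mass $|\nu|$, define the affine function

$$\ell_\nu(x)=\int[f(u)+\langle g(u),x-u\rangle]\,d\nu(u).$$

It satisfies $\ell_\nu\le|\nu|f$ on $W$. A *solution* of the instance is either a point $z\in Z_I$ with

$$f(p+\bar z)\le\beta+\epsilon,\qquad\psi(z)\le2\Lambda^{5k}\Gamma,\tag{P}$$

or a certificate $\nu$ with $|\nu|\le R$ and

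$$\ell_\nu(p+\bar z)-\beta|\nu|+\phi(z)\ge\Gamma\quad\text{for all }z\in Z_I.\tag{C}$$

## 3 Nonsmooth Stochastic Greedy Optimization

### 3.1 A Recursive Stochastic Version of Frank-Wolfe

In each round, our algorithm selects about a $1/K$ fraction of the pieces, moves them by a perturbed greedy step, and optimizes over them recursively. A point returned by the recursion reduces $f$. A certificate supplies a dual update.

A *draw* includes each $j\in I$ in a batch $B$ with probability $1/K$ and assigns it a perturbation $\zeta_j=r_j\xi_j$. The scale $r_j$ equals $2^i\tau$ with probability proportional to $4^{-i}$, over the integers $i\ge0$ with $2^i\tau\le R$. All these choices are independent. A draw defines

$$G(z)=\phi(z)-\sum_{j\in B}\langle\zeta_j,z_j\rangle+\frac{\Lambda\Gamma}K,\qquad\Psi_\lambda(\theta)=\max_{z\in Z_B}\,[\langle\theta,\bar z\rangle-\lambda G(z)].$$

The maximization separates over $j$, with query direction $y_j+\zeta_j+\theta/\lambda$.

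A moved piece $(\pi_j,y_j',a_j')$, with value function $V_j'$, need not be $\tau'$-regular. We therefore split it into $\kappa_j$ equal copies. For each $s$ in

$$\mathcal S=\{2^i\tau':i\ge0,\ 2^i\tau'\le\tau_J\},$$

take $\Lambda$ fresh vectors $\xi$. For each of them, query $y_j'+s\xi$, obtain an atom $a$, and estimate $V_j'(s\xi)/s^2$ by $\pi_j\langle y_j'+s\xi,a-a_j'\rangle/s^2$. Let $M_j$ be the maximum of $1$ and all these estimates. For a sufficiently large absolute constant $C_0$, set

$$\kappa_j=\lceil C_0M_j\rceil.\tag{5}$$

We also need differences of function values. Let $E(x)$ be the average of $m$ independent samples of $\langle\hat g,x-p\rangle$, where $\hat g$ is a stochastic subgradient at a uniform point of the segment $[p,x]$. Then $\mathbb E\,E(x)=f(x)-f(p)$.

---

**Algorithm 1: Recursive Stochastic Frank-Wolfe (RSFW) at height $k$**

If $k=0$, return the point $0$ when $\Delta\le\epsilon_0$. Otherwise, at $k=0$, return the measure with mass $\tau_0$ at $p$.

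If $k\ge1$, set $q=0\in Z_I$, $\theta=0$ and $\nu=0$. For $i=0,\dots,N-1$:

1. Make a new draw. For $j\in B$, query $y_j+\zeta_j+\theta/\lambda_{3i+1}$, obtain $a_j^+$, and put $b_j^+=\pi_j(a_j^+-a_j)$. If $G(b^+)>N\Gamma'$, end the round and call it *far*.
2. For $j\in B$, query $y_j'=y_j+\zeta_j+\theta/\lambda_{3i+2}$, obtain $a_j'$, put $b_j=\pi_j(a_j'-a_j)$, and compute $\kappa_j$. If $\sum_B\kappa_j>m'$, end the round and call it *idle*.
3. Put $x=p+\bar q$, $p'=x+\sum_B(b_j-q_j)$, and
$$\Delta'=E(p')-(1-1/K)E(x)+\Delta/K-2\epsilon'.$$
Call RSFW at height $k-1$ with $p'$, $\Delta'$, and $\kappa_j$ copies of $(\pi_j/\kappa_j,y_j',a_j')$ for each $j\in B$.
4. If it returns a point $z'$, the round is *primal*. For $j\in B$, replace $q_j$ by $b_j$ plus the sum of the coordinates of $z'$ on the copies of $j$.
5. If it returns a certificate $\nu'$, the round is *dual*. Let $v$ be $-|\nu'|$ times the average of $m$ fresh stochastic subgradients at independent points drawn from $\nu'/|\nu'|$, with $v=0$ if $\nu'=0$. Add $\lambda_{3i+2}v/2$ to $\theta$, and add $\lambda_{3i+2}\nu'/2$ to $\nu$.

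Return $q$ if at least $N/8$ rounds were primal, and $\nu/4$ otherwise.

---

To minimize $f$, obtain any atom $p$ and take $m_J$ copies of the piece $(1/m_J,0,p)$. Perform $\Lambda$ bisection steps on $\Delta\in[0,3\omega]$, calling RSFW at height $J$ in each. Increase $\Delta$ after a point and decrease it after a certificate. Output $\hat x=p+\bar z$ for the last returned point $z$, or $\hat x=p$ if there was none.

**Theorem 1.** *Under the assumptions of Section 2.1, for every $t\ge3$ there is a greedy algorithm that makes at most $t$ calls to each oracle and satisfies*

$$\mathbb Ef(\hat x)-f^*\le\frac{L\omega}{\sqrt t}\exp\!\big(C\sqrt{\ln t\,\ln\ln t}\big).$$

*For large $t$, it is the algorithm above with the largest $J$ such that $K^{J+16}\le t$.*

The proof rests on the next two lemmas, which are proved in the supplementary material. Both concern a valid instance of height $k\ge1$. They assume that all linear oracle answers have additive error at most $\iota$, which we justify below.

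Call a draw *good* if

$$\max_{j\in B}V_j(4\zeta_j)\le\Lambda R^2\quad\text{and}\quad\sum_{j\in B}\big(V_j(2\zeta_j)+2\tau^2\big)\le\Lambda\Gamma/K.$$

The first lemma shows that progress on one batch carries over to the next, even when $\theta$ depends on the batch.

**Lemma 2.** *(a) A draw is good whp. For a good draw, $G(z)\ge\frac12(\psi(z)+\Lambda\Gamma/K)$ on $Z_B$. In particular, $\Psi_\lambda$ decreases with $\lambda$.*

*(b) If $\Psi$ and $\tilde\Psi$ come from independent draws, then whp*

$$\tilde\Psi_{(1+\delta)\lambda}(\theta)\le\Psi_\lambda(\theta)\quad\text{for all }\lambda\ge1\text{ and }\|\theta\|\le R.$$

The second lemma controls the size of the moves and the cost of splitting.

**Lemma 3.** *Condition on the history before round $i$, and let $\lambda=\lambda_{3i+2}$.*

*(a) Suppose the draw is good and the round is not far. If $z\in Z_B$ satisfies $\langle\theta,\bar z\rangle-\lambda G(z)\ge\Psi_\lambda(\theta)-\lambda\gamma$, then $\psi(z)\le3N\Gamma'+12N\gamma$.*

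*(b) Whp, all copies formed in the round are $\tau'$-regular.*

*(c) The round is idle with probability at most $1/2$.*

**Proof of Theorem 1.**

*Step 1: feasibility, cost and oracle accuracy.* By induction, every $\pi_ja_j+q_j$ is a nonnegative combination of known atoms with weight $\pi_j$. Moreover,

$$p'-\sum_B\pi_ja_j'=\Big(p-\sum_I\pi_ja_j\Big)+\sum_{I\setminus B}(\pi_ja_j+q_j).$$

Thus the conditions on weights and base points pass to recursive calls, and the algorithm is always greedy. Since $R=NR'$, induction also gives $|\nu|\le R$ and $\|\theta\|\le R$ at all times.

A round uses at most $\Lambda^2m$ calls to each oracle, because $|\mathcal S|=o(\Lambda)$. Since $N^{J-k}m_k\le K^{J+14}$, the total is at most

$$1+\Lambda\sum_{k=1}^JN^{J-k+1}\Lambda^2m_k\le K^{J+16}\le t.$$

Each linear query is a sum of at most $J+1$ Gaussian vectors with scale at most $R_J$, and at most $J$ vectors with norm at most $R_J$. By Gaussian concentration, whp every query satisfies

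$$h(y)+h(-y)\le\Lambda\omega R_J\le\Lambda K^{5J/2+12}\iota\le t^3\iota.$$

By (2), replacing each answer whose additive error exceeds $\iota$ by an exact answer leaves the run unchanged whp. We analyze the run with this replacement.

We now prove by induction on $k$ that RSFW solves valid instances. The whole run involves $e^{o(\Lambda)}$ events that are asserted to hold whp, so we may assume that all of them hold.

At height zero, the point $0$ satisfies (P) if $\Delta\le\epsilon_0$. Otherwise, Lemma 1(a) shows that the left side of (C) is at least

$$\tau_0\Delta-\sum_jV_j(-\tau_0g(p))\ge7\Gamma_0-6\Gamma_0=\Gamma_0.$$

From now on let $k\ge1$.

*Step 2: the recursive calls are valid.* We show at the same time, by induction over rounds, that

$$\psi(q)\le2\Lambda^{5k}\Gamma\le2K^5\Gamma.\tag{6}$$

Consider a round that reaches line 3. Put $\lambda=\lambda_{3i+2}$ and $H(z)=\langle\theta,\bar z\rangle-\lambda G(z)$. Then $H(b)\ge\Psi_\lambda(\theta)-\lambda\iota$, so Lemma 3(a) gives $\psi(b)\le\Gamma$.

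By (4) and (6), both $\|x-p\|$ and $\|p'-p\|$ are at most $C\sqrt{mK^5\Gamma}$. By (F1), whp both estimates in line 3 have error at most $C\sqrt{\Lambda K^5\Gamma}\le\epsilon'/2$. The new level $\beta'=f(p')-\Delta'$ therefore satisfies

$$\epsilon'\le\beta'-(1-1/K)f(x)-\beta/K\le3\epsilon'.\tag{7}$$

In particular, $\beta'\ge f^*-3\omega$. With Lemma 3(b), this shows that the new instance is valid.

For a vector $z'$ of moves in the new instance, let $z_j$ be $b_j$ plus the sum of the coordinates of $z'$ on the copies of $j$. Then $z\in Z_B$, and every element of $Z_B$ arises in this way. The definitions give

$$\lambda\phi'(z')=H(b)-H(z),\qquad p'+\bar z'=(1-1/K)x+p/K+\bar z+\rho,\tag{8}$$

where $\rho=\bar q/K-\sum_Bq_j$. The batch is independent of the current $q$. Hence (F1), (6) and Lemma 1(a) give $\|\rho\|\le C\sqrt{\Lambda K^5\Gamma}\le\epsilon'$ whp.

In a primal round, (8) lets us apply Lemma 3(a) with $\gamma=\iota+\psi'(z')\le3\Lambda^{5k-5}\Gamma'$. Thus $\psi(q)$ increases by at most $39N\Lambda^{5k-5}\Gamma'$. Over $N$ rounds it stays below $2\Gamma+39\Lambda^{5k-1}\Gamma$, which proves (6).

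*Step 3: a returned point satisfies (P).* By (7) and the inductive hypothesis, a primal round replaces $x$ by a point $x^+$ with

$$f(x^+)-\beta\le(1-1/K)(f(x)-\beta)+4\epsilon'.$$

Other rounds leave $x$ unchanged. Initially $f(x)-\beta\le6\omega$. After at least $N/8$ primal rounds,

$$f(x)-\beta\le6\omega e^{-\Lambda^2/8}+4K\epsilon'\le\epsilon.$$

Together with (6), this is (P).

*Step 4: far and dual rounds increase a potential.* Let $\Psi^{(i)}$ belong to the draw of round $i$. For the analysis, add one more independent draw with index $N$. Put $A=\ell_\nu(p)-\beta|\nu|$ and

$$\Phi_i=A-K\Psi^{(i)}_{\lambda_{3i}}(\theta),$$

using the values of $\nu$ and $\theta$ after $i$ rounds.

By Lemma 2(a), $\Phi_0\ge0$, and raising the subscript from $\lambda_{3i}$ to $\lambda_{3i+2}$ cannot decrease the potential. By Lemma 2(b), neither can the passage from $\Psi^{(i)}_{\lambda_{3i+2}}$ to $\Psi^{(i+1)}_{\lambda_{3i+3}}$ at the end of the round.

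In a far round, evaluating both maxima at $b^+$ gives

$$\Psi_{\lambda_{3i}}(\theta)-\Psi_{\lambda_{3i+1}}(\theta)\ge\delta G(b^+)-2\iota\ge\Gamma'/6.$$

In a dual round, put $v^\circ=-\int g\,d\nu'$ and $A'=\ell_{\nu'}(p)-\beta|\nu'|$. By (8),

$$\ell_{\nu'}(p'+\bar z')\le|\nu'|\big[(1-1/K)f(x)+\epsilon'\big]+\ell_{\nu'}(p)/K-\langle v^\circ,\bar z\rangle.$$

Combining this with (7) and with (C) for the recursive call, we obtain for all $z'$

$$A'/K-\langle v^\circ,\bar z\rangle+\phi'(z')\ge\Gamma'.$$

By (F1) and (3), whp

$$\|v-v^\circ\|\le2R'\sqrt{\Lambda/m}\le K^{-3}\tau.\tag{9}$$

Since $\bar z=\bar b+\bar z'$ and $\psi(b)\le\Gamma$, (4) gives

$$|\langle v-v^\circ,\bar z\rangle|\le4K^{-3}\big(\Gamma+\sqrt{\Gamma\psi'(z')}\big)\le K^{-3}\big(6\Gamma+2\psi'(z')\big)\le\phi'(z')+\Gamma'/2.$$

Therefore $A'/K-\langle v,\bar z\rangle+2\phi'(z')\ge\Gamma'/2$. Multiply by $\lambda/2$, use $\lambda\phi'(z')\le\Psi_\lambda(\theta)-H(z)$, and minimize over $z$. This yields

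$$\frac{\lambda A'}{2K}+\Psi_\lambda(\theta)-\Psi_\lambda\Big(\theta+\frac{\lambda v}2\Big)\ge\frac{\Gamma'}4.$$

Line 5 adds $\lambda A'/2$ to $A$. So every far or dual round increases the potential by at least $K\Gamma'/6$, and no round decreases it.

*Step 5: a returned certificate satisfies (C).* By Lemma 3(c) and Azuma's inequality, whp at most $3N/4$ rounds are idle. If fewer than $N/8$ are primal, then at least $N/8$ are far or dual. Hence

$$A-K\Psi_2^{(N)}(\theta)\ge\Phi_N\ge NK\Gamma'/48=\Lambda^2\Gamma/48.\tag{10}$$

Let $z$ minimize $3\psi(z)-\langle\theta,\bar z\rangle$ over $Z_I$. Comparing $z_j$ with zero and using Lemma 1(a) gives $3\psi_j(z_j)\le10R\sqrt{\psi_j(z_j)}$. Conditionally on the run, the extra draw makes the variables

$$X_j=\mathbf 1_{j\in B}\big[2\psi_j(z_j)-\langle\theta+2\zeta_j,z_j\rangle\big]$$

independent and sub-Gaussian with parameters $CR\sqrt{\psi_j(z_j)}$. Thus whp

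$$\begin{aligned}-K\Psi_2^{(N)}(\theta)&\le K\sum_jX_j+2\Lambda\Gamma\\&\le2\psi(z)-\langle\theta,\bar z\rangle+CKR\sqrt{\Lambda\psi(z)}+2\Lambda\Gamma\\&\le3\psi(z)-\langle\theta,\bar z\rangle+3\Lambda\Gamma.\end{aligned}$$

By (10), $A-\langle\theta,\bar z\rangle+3\psi(z)\ge\Lambda^2\Gamma/50$ at the minimizer, and hence on all of $Z_I$.

Let $\theta^\circ=-\int g\,d\nu$. Summing (9) gives $\|\theta-\theta^\circ\|\le\tau/4$, so $|\langle\theta-\theta^\circ,\bar z\rangle|\le\psi(z)+\Gamma$ by (4). Consequently, for all $z\in Z_I$,

$$\ell_\nu(p+\bar z)-\beta|\nu|+4\phi(z)\ge\Lambda^2\Gamma/50-9\Gamma\ge4\Gamma.$$

So $\nu/4$ satisfies (C), and the induction is complete.

*Step 6: the rate.* The initial instances are valid, since $\mathbb EV_j(s\xi)\le s\omega/m_J\le s^2$ for $s\ge\tau_J$. They have $\phi=0$, so a certificate proves $f^*>f(p)-\Delta$. A returned point has value at most $f(p)-\Delta+\epsilon_J$. Including the bisection error and the failure probability,

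$$\mathbb Ef(\hat x)-f^*\le\epsilon_J+3\omega2^{-\Lambda}+3\omega e^{-c\Lambda}\le\omega K^{3-J/2}=\frac{\omega K^{11}}{\sqrt{t_J}},$$

where $t_J=K^{J+16}=J^{3J(J+16)}$. Both $K$ and $t/t_J\le t_{J+1}/t_J$ are $e^{O(J\ln J)}$, and $J\ln J=O(\sqrt{\ln t\,\ln\ln t})$. This proves the theorem for large $t$. For bounded $t$, output any atom and enlarge $C$. ∎

### 3.2 A Matching Lower Bound

We now show that the dependence on the width cannot be removed. The construction combines the sparsity bound on a simplex [Jaggi, 2013; Lan, 2013] with a staggered maximum [Nemirovski, 1994]. Charging the sparsity cost once per phase also drives the online lower bound of Aggarwal [2026]. Here the objective is fixed, and later phases are hidden by giving them fewer atoms.

**Theorem 2.** *Let $t$ be sufficiently large, and let $n$ be an integer with $1\le n\le\sqrt t/2$. Consider a randomized greedy algorithm that makes at most $t$ exact linear oracle calls and any number of exact value and subgradient queries. There are a set $S$ of at most $t^{31n}$ atoms of norm at most $2$, and a convex $2$-Lipschitz function $f$, for which*

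$$\mathbb Ef(\hat x)-f^*\ge c\sqrt{n/t}.$$

*Proof.* Put $m=\lceil t/n\rceil\ge4n$, $\eta=m^{-1/2}$, $d=t^{10}$ and $M=t^{30}$. Draw vectors $e_1,\dots,e_n$ and sets $U_1,\dots,U_n$ with $|U_i|=M^{n+1-i}$, all vectors being independent $N(0,I_d/d)$. Define

$$S_i=\eta(e_1+\dots+e_i)+U_i,\qquad S=\bigcup_iS_i,\qquad f=\max_if_i,$$

$$f_i(x)=-\langle e_i,x\rangle+\eta\max_{T\subset U_i,\,|T|=m}\sum_{u\in T}\langle u,x\rangle-\frac{i\eta}{4n}.$$

The linear oracle returns the first maximizing atom, and the subgradient oracle returns the slope of the first active affine term. Smaller indices $i$ come first in both orders.

Two events hold with probability $1-o(1)$.

First, the Gram matrix of all sampled vectors is entrywise within $t^{-4}$ of the identity. Indeed, each entry fails with probability at most $2e^{-ct^2}$, and there are $e^{O(\sqrt t\ln t)}$ entries. This event gives the stated norm and Lipschitz bounds.

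Second, for every $i$ and every unit vector $y$,

$$\max_{u\in U_i}\sqrt d\,\langle y,u\rangle\ge r_i:=\sqrt{(2n-2i+1)\ln M}.\tag{11}$$

Each halfspace in (11) has probability $p_i\ge e^{-r_i^2/2}/(6r_i)$, so $p_i|U_i|\ge t^{14}$. By the net theorem for halfspaces [Blumer et al., 1989], $U_i$ misses one of them with probability at most $2(2|U_i|)^{d+1}2^{-p_i|U_i|/2}=o(1/n)$.

On the first event, any convex combination $x$ of atoms satisfies, up to an error of $2t^{-3}$,

$$f_i(x)=\eta\Big[(\text{sum of the $m$ largest weights on }S_i)-(\text{total weight on }S_i,\dots,S_n)-\frac i{4n}\Big].$$

The uniform combination of $S_n$ thus shows that $f^*\le-\eta+\eta m/M+2t^{-3}$.

Suppose instead that $x$ uses only $S_1,\dots,S_i$, with at most $m$ atoms from $S_i$. Then $f_j(x)$ is within $2t^{-3}$ of $-j\eta/(4n)$ for all $j\ge i$. Since $\eta/(4n)\ge1/(2t)$,

$$f_j(x)<f_i(x)\ \text{ for }j>i,\qquad f(x)-f^*\ge\eta/2.\tag{12}$$

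Let phase $i$ begin with linear call number $(i-1)m+1$. There are at most $n$ phases. Consider a truncated run in which, during phase $i$, the oracles use only $S_1,\dots,S_i$ and $f_1,\dots,f_i$. Its queries in phase $i$ are independent of $(e_j,U_j)_{j>i}$.

Fix such a linear query $y\ne0$, normalized to unit length. For $a\in S_{i+k}$ with $k\ge1$, the variable $\sqrt d\,\langle y,a-\eta(e_1+\dots+e_i)\rangle$ is $N(0,1+k/m)$. The probability that it reaches $r_i$ for some $a\in S_{i+k}$ is at most

$$M^{n+1-i-k}e^{-r_i^2(1-k/m)/2}\le M^{1/2-k+nk/m}\le M^{-1/4}.$$

Since $tnM^{-1/4}=o(1)$, (11) shows that with probability $1-o(1)$ all truncated linear answers equal the true answers. Zero queries agree by the tie-breaking rule. By (12) and induction over the calls, the values and subgradients agree too. The two runs then coincide, and the output has error at least $\eta/2$. Averaging gives a fixed instance, satisfying the first event, with expected error at least $\eta/4$. ∎

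These sets have Gaussian width $O(\sqrt{n\ln t})$. Taking $n=\lfloor\sqrt t/2\rfloor$ and rescaling gives the lower bound

$$cL\min\{\omega/\sqrt{t\ln t},\ D\,t^{-1/4}\}$$

for sets of width at most $\omega$ and diameter at most $D$. With Theorem 1 and the bound of Ye and Bartlett, this proves (1).

Varying $n$ gives the corresponding result for finite dictionaries. For sets of at most $P\ge t^{31}$ atoms, the optimal error is $LD\min\{\sqrt{\ln P/t},\ t^{-1/4}\}$ up to a factor $t^{o(1)}$.

## 4 Conclusion

We have determined the dimension-free rate of nonsmooth stochastic greedy optimization up to a factor $t^{o(1)}$. The $t^{-1/4}$ rate improves by a power of $t$ whenever $\omega/D\le t^{1/4-c}$, and it is optimal up to a logarithm once $\omega/D\ge t^{1/4}$.

Some questions remain. Our subpolynomial factor is large, so the gain is asymptotic, and we do not know whether it can be made polylogarithmic. RSFW also stores many points and requires more accurate linear optimization than the algorithm of Ye and Bartlett. A single-loop algorithm with the same rate would be valuable.

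## Supplementary Material

### Proof of Lemma 2

**(a)** The first condition for a good draw holds whp by Lemma 1(c), since $r_j\le R$. By convexity, it implies that each term $V_j(2\zeta_j)+2\tau^2$ is at most $\Lambda R^2$.

There are $o(\Lambda)$ perturbation scales, so $\mathbb Er_j^2=o(\Lambda)\tau^2$. By regularity, the sum in the second condition has mean $o(\Lambda)\Gamma/K$. Apply the Chernoff bound to its terms truncated at $\Lambda R^2$. Since $\Gamma/(KR^2)\ge K^7$, the second condition also holds whp.

The bound on $G$ follows by summing

$$\phi_j(z_j)-\langle\zeta_j,z_j\rangle\ge\tfrac12\psi_j(z_j)-\tfrac12\big(V_j(2\zeta_j)+2\tau^2\big).$$

**(b)** Put $X_j(u)=\mathbf 1_{j\in B}V_j(u+\zeta_j)$. Let $b(u)$ attain $\Psi_1(u)$, choosing in each coordinate a maximizer with the least $\psi_j$. Define $\tilde X_j$ and $\tilde b$ in the same way for the second draw, and put

$$T(u)=\Gamma+\psi(b(u))+\psi(\tilde b(u)).$$

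We first show that whp

$$|\Psi_1(u)-\tilde\Psi_1(u)|\le K^{-3}T(u)\quad\text{for all }\|u\|\le R.\tag{13}$$

*Symmetrization.* Let $\mathcal E$ be the event that both draws satisfy the first condition for goodness, and that their sums in the second condition total at most $2\Lambda\Gamma/K$. It holds whp.

Exchanging the data of any index $j$ between the draws preserves their joint law, the function $T$ and the event $\mathcal E$. It reverses the sign of $X_j-\tilde X_j$. So it suffices to fix draws in $\mathcal E$ and prove the bound in (13) for $\sum_j\sigma_j(X_j-\tilde X_j)$, with uniform random signs $\sigma_j$.

*Chaining.* By Lemma 1(d), all the maximizers have $\psi_j\le\Lambda R^2$. Thus $T$ ranges over $o(\Lambda)$ dyadic scales. Fix $T_0=2^i\Gamma$, and let

$$\mathcal U=\{u:\|u\|\le R,\ T(u)\le T_0\},$$

which we may assume is nonempty.

For $l\ge0$, let $\gamma_l=2^{l+1}\tau^2$, and define $X_j^l$ like $X_j$ with the maximum restricted to $Z_j(\gamma_l)$. Put $X_j^{-1}=0$ and $Y^l=(X_j^l-X_j^{l-1})_j$. Then $X_j=\sum_lY_j^l$ on $\mathcal U$, and only $o(\Lambda)$ values of $l$ contribute.

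For $l\ge1$, a nonzero $Y_j^l(u)$ forces $\psi_j(b_j(u))>\gamma_l/2$. So $Y^l(u)$ has at most $2T_0/\gamma_l$ nonzero coordinates when $u\in\mathcal U$. This also holds for $l=0$, since $m=2\Gamma/\gamma_0$.

Each coordinate of $Y^l$ is $2$-Lipschitz for the seminorm

$$|v|_l=\max_j\max_{z\in Z_j(\gamma_l)}|\langle v,z\rangle|.$$

Consequently,

$$\|Y^l(u)-Y^l(u')\|\le4\sqrt{T_0/\gamma_l}\;|u-u'|_l\quad\text{for }u,u'\in\mathcal U.$$

Lemma 1(a,b) and Gaussian concentration give $\mathbb E|\xi|_l\le C\sqrt{\gamma_l\ln(2m)}\le\sqrt{\Lambda\gamma_l}$. By (F3), whp $\langle\sigma,Y^l\rangle$ varies by at most $C\Lambda^{3/2}R\sqrt{T_0}$ over $\mathcal U$.

Now fix $u_0\in\mathcal U$. For $j\in B$,

$$0\le X_j(u_0)\le R\|b_j(u_0)\|+V_j(\zeta_j).$$

On $\mathcal E$, convexity gives $\sum_BV_j(\zeta_j)^2\le\Lambda R^2\cdot2\Lambda\Gamma/K\le R^2\Gamma$. Hence $\sum_jX_j(u_0)^2\le CR^2T_0$, and Hoeffding's inequality gives $|\sum_j\sigma_jX_j(u_0)|\le CR\sqrt{\Lambda T_0}$ whp.

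Adding these bounds,

$$\sup_{u\in\mathcal U}\Big|\sum_j\sigma_jX_j(u)\Big|\le\Lambda^3R\sqrt{T_0}\le\Lambda^3K^{-4}T_0.$$

The same holds for $\tilde X$. A union bound over $T_0$ proves (13).

*Absorbing the error.* Assume (13) and that both draws are good. Fix $\|u\|\le R$, and for $\lambda\in[1,1+\delta]$ put

$$\Sigma(\lambda)=\Psi_\lambda(u)+\tilde\Psi_\lambda(u),\qquad Q(\lambda)=G(b(u/\lambda))+\tilde G(\tilde b(u/\lambda)).$$

The function $\Sigma$ is convex with subgradient $-Q$, so $Q$ is nonincreasing. Part (a) gives $Q(\lambda)\ge T(u/\lambda)/K\ge\Gamma/K$. Comparing each maximizer with zero gives $Q\le2\Gamma+Cm\sqrt\Lambda R^2\le e^{o(\Lambda)}\Gamma$.

Divide $[1,1+\delta]$ into $\Lambda$ equal intervals. These bounds show that one of them, say $[s,s']$, has $Q(s)\le2Q(s')$. Since $\Psi_\lambda(u)=\lambda\Psi_1(u/\lambda)$, (13) gives $|\Psi_\lambda(u)-\tilde\Psi_\lambda(u)|\le2K^{-2}Q(\lambda)$. Therefore

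$$2\Psi_s(u)-2\tilde\Psi_{s'}(u)\ge\Sigma(s)-\Sigma(s')-6K^{-2}Q(s')\ge\Big(\frac\delta\Lambda-\frac6{K^2}\Big)Q(s')\ge0.$$

By monotonicity, $\tilde\Psi_{1+\delta}(u)\le\Psi_1(u)$. For general $\lambda\ge1$, take $u=\theta/\lambda$ and multiply by $\lambda$. ∎

### Proof of Lemma 3

**(a)** Let $\lambda^-=\lambda/(1+\delta)$. The approximate optimality of $b^+$ and of $z$ gives

$$\begin{aligned}\langle\theta,\bar b^+\rangle-\lambda^-G(b^+)&\ge\langle\theta,\bar z\rangle-\lambda^-G(z)-\lambda^-\iota,\\\langle\theta,\bar z\rangle-\lambda G(z)&\ge\langle\theta,\bar b^+\rangle-\lambda G(b^+)-\lambda\gamma.\end{aligned}$$

Adding them yields $G(z)\le G(b^+)+6N(\iota+\gamma)$. Now use $G(b^+)\le N\Gamma'$, $\psi\le2G$ and (3).

**(b)** For each $s\in\mathcal S$, the largest of $\Lambda$ samples of $V_j'(s\xi)$ reaches its upper quartile with probability at least $1-(3/4)^\Lambda$. Each sample is evaluated with error at most $\iota\le s^2$. For $s>\tau_J$, we have $\mathbb EV_j'(s\xi)\le\pi_j(\iota+s\omega)\le2s^2$, and Markov's inequality applies. Hence whp

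$$\Pr\nolimits_\xi\big(V_j'(s\xi)\le8M_js^2\big)\ge3/4\quad\text{for every }s=2^i\tau',\ i\ge0.$$

The symmetric convex set $\{v:V_j'(\pm sv)\le8M_js^2\}$ then has Gaussian measure at least $1/2$. Applying (F2) to its gauge at scale $2^ls$ gives

$$\Pr\nolimits_\xi\big(V_j'(s\xi)>8M_j4^ls^2\big)\le C\,16^{-l}\quad\text{for all }l\ge0.$$

Summing these tails shows that $\mathbb EV_j'(s\xi)\le CM_js^2$ at every dyadic scale. The left side is even and convex in $s$, hence nondecreasing for $s\ge0$, so the bound extends to all $s\ge\tau'$. Each copy has value function $V_j'/\kappa_j$, and (5) makes it $\tau'$-regular.

**(c)** Put $u=\theta/\lambda$. Let $b^*$ be the exact maximizer in $\Psi_\lambda(\theta)$, which is almost surely unique, and let $\mu=\mathbb E\psi(b^*)$. We distinguish two cases.

*Case 1: $\mu>6N\Gamma'$.* The variable $\psi(b^*)$ is a sum of independent nonnegative terms. By Lemma 1(c,d), each exceeds $rR^2$ with probability at most $Ce^{-cr}$. Hence

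$$\operatorname{Var}\psi(b^*)\le\Lambda R^2\mu+mR^4e^{-c\Lambda}=o(\mu^2),$$

because $\mu\ge\Gamma/K\ge K^7R^2$. With probability $1-o(1)$, the draw is therefore good and $\psi(b^*)>3N\Gamma'$. By (a) with $\gamma=0$, the round is then far, so it is not idle.

*Case 2: $\mu\le6N\Gamma'=6\Lambda^2\Gamma/K$.* Consider the convex function

$$F(r)=\sum_{j\in I}\mathbb EV_j(u+r\xi).$$

Let $b_j(r)$ attain $V_j(u+r\xi)$. For $r>0$ we have $F'(r)=\sum_j\mathbb E\langle\xi,b_j(r)\rangle$. Since $r\langle\xi,b_j(r)\rangle\le V_j(r\xi)+\psi_j(b_j(r))$, regularity gives

$$rF'(r)\le mr^2+\sum_j\mathbb E\psi_j(b_j(r))\quad\text{for }r\ge\tau.$$

If $r=2^i\tau\le R$, a draw uses this scale with probability at least $\frac34 4^{-i}$. The last sum is then at most $\frac43 4^iK\mu\le8\Lambda^2mr^2$. If $r>R$, Lemma 1(d) bounds it by $Cmr^2$. As $F'$ is nondecreasing, we get $F'(r)\le C\Lambda^2mr$ for all $r\ge\tau$. Integrating,

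$$F\big(\sqrt{r^2+s^2}\big)-F(r)\le C\Lambda^2ms^2\quad\text{for }r\ge\tau,\ s\ge0.\tag{14}$$

For this calculation, imagine that line 2 is executed even in far rounds. The approximate optimality of $b_j$ gives

$$V_j'(s\xi)\le V_j(u+\zeta_j+s\xi)-V_j(u+\zeta_j)-s\langle\xi,b_j\rangle+\pi_j\iota.$$

The inner product has mean zero because $\xi$ is fresh. By (14), $\mathbb E\sum_BV_j'(s\xi)\le C\Lambda^2ms^2/K$ for every $s\in\mathcal S$.

Each estimate defining $M_j$ is at most the corresponding nonnegative value $V_j'(s\xi)/s^2$. Bounding their maximum by the sum of these values gives

$$\mathbb E\sum_B\kappa_j\le C\Lambda^3|\mathcal S|\,m/K=o(m').$$

By Markov's inequality, the round is idle with probability $o(1)$. ∎
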